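# Box Codes for General Graphs and the Limit of the Entropy Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary box code for a graph $G$ on $M$ vertices gives each vertex a word with protected and unprotected entries, so that adjacent words differ in at least $d$ positions protected in both. Let $n^\square_G(d)$ be the least possible average number of protected entries. The known volume bounds on $n^\square_G(d)$ lead to a quantity $H_d(G)$, which for $d=1$ is Körner's graph entropy up to rounding. For every fixed $d$ we show that $n^\square_G(d)$ lies between $H_d(G)$ and $H_d(G)+\log\log M+O(1)$, and we construct graphs attaining the upper end up to $O(1)$. In particular, the largest excess of the bipartite covering capacity over the entropy bound is $M\log\log M+O(M)$. The gap is $O(1)$ for vertex-transitive graphs but unbounded for perfect graphs. For $d=1$, we also show that box codes can be shorter than prefix codes by $\log\log M-O(1)$, which is the most possible.

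## I. Introduction

Box codes were introduced by Langberg, Schwartz and Tamo [14]. We consider the binary case. A *word* is a sequence over $\{0,1,\square\}$ in which finitely many entries are *protected*, that is, different from $\square$. The *length* $\|c\|$ of a word $c$ is the number of these entries. The distance $d^\square(c,c')$ counts the positions in which one word has $0$ and the other has $1$.

Let $G=(V,E(G))$ be a graph on $M$ vertices. A *$d$-code for $G$* assigns a word $c_v$ to each vertex, with $d^\square(c_u,c_v)\ge d$ whenever $u$ and $v$ are adjacent. We write $n_v=\|c_v\|$ and
$$n^\square_G(d)\triangleq\min\frac1M\sum_{v\in V}n_v ,$$
where the minimum is over all $d$-codes for $G$. Each position of a code defines a complete bipartite graph. Hence $Mn^\square_G(d)$ is the *capacity* $\operatorname{cap}(G,d)$, the least total order of a family of bipartite graphs covering every edge of $G$ at least $d$ times.

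Throughout, logarithms are binary, $r\triangleq\lfloor (d-1)/2\rfloor$, and the constants in $O$, $\Omega$ and $\Theta$ depend on $d$ only.

Let $\alpha$ be the independence number of $G$, and let $\alpha_v$ be the largest size of an independent set containing $v$. For graphs without isolated vertices, [14] proves
$$n^\square_G(d)\ge \log\frac M\alpha+r\log\frac{2\log(M/\alpha)}{d-1},\qquad n^\square_G(d)\ge r+\frac1M\sum_v\log\frac M{\alpha_v},\tag{1}$$
together with a third lower bound that never exceeds $2d$. It also bounds $n^\square_G(d)$ from above by its value on a clique with $\chi(G)$ vertices. These estimates can be far apart. For the disjoint union of a clique and a perfect matching, each on $M/2$ vertices, the lower bounds are $O(1)$ and the upper bound is at least $\log M-1$.

Both inequalities in (1) come from a volume argument, which suggests the following question.

**Question 1.** *How closely does the strongest form of the volume argument determine $n^\square_G(d)$?*

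We answer it, up to an additive constant, for every fixed $d$.

### A. The volume argument

Let all protected entries of a code lie in the first $\eta$ positions, and let $\mu$ be the uniform measure on $\{0,1\}^\eta$. Put $s\triangleq d-1-2r\in\{0,1\}$. For a word $c$ with $\|c\|\ge d$, let $\hat c$ be $c$ with its first $s$ protected entries replaced by $\square$. The *cell* of $c$ is
$$A(c)\triangleq\{z\in\{0,1\}^\eta:\ d^\square(\hat c,z)\le r\}.$$
If $\|c\|<d$, we set $A(c)\triangleq\{0,1\}^\eta$. Then $\mu(A(c))=\beta(\|c\|)$, where
$$\beta(n)\triangleq\begin{cases}1,& n<d,\\[2pt] 2^{s-n}\sum_{i=0}^r\binom{n-s}{i},& n\ge d.\end{cases}$$
For odd $d$ and $\|c\|\ge d$, the cell is the protected ball of [14]. For even $d$ it is larger, and has the shape of Kleitman's optimal anticode [11].

Adjacent vertices have disjoint cells (Lemma 2). So the vector $(\beta(n_v))_v$ lies in $\operatorname{STAB}(G)$, the convex hull of the indicator vectors of independent sets. For $0<a\le1$, let $\kappa(a)$ be the least integer $k\ge 0$ with $\beta(k)\le a$, and define
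$$H_d(G)\triangleq\min\Big\{\frac1M\sum_v\kappa(a_v):\ a\in\operatorname{STAB}(G),\ a>0\Big\}.$$
This is the best lower bound that follows from the measures and the disjointness of the cells alone. The bounds (1) use only the inequality $\sum_v a_v/\alpha_v\le1$, which holds on all of $\operatorname{STAB}(G)$.

### B. Connection to graph entropy and prior results

Körner's entropy $H(G)$ [12], for the uniform distribution, is the minimum of $\frac1M\sum_v\log(1/a_v)$ over $\operatorname{STAB}(G)$ [5]. For $d=1$ we have $\kappa(a)=\lceil\log(1/a)\rceil$, so
$$H(G)\le H_1(G)<H(G)+1 .$$

The study of $\operatorname{cap}(G,d)$ goes back to Hansel [8] and to Katona and Szemerédi [10]. Their bounds were extended by Kim and Lee [13] and by Alon [1], whose method gives (1). The inequality $\operatorname{cap}(G,1)\ge MH(G)$ is a standard consequence of the subadditivity of graph entropy. Goetze and Schwebler [7] bound the maximum word length for $d=1$ from below by the logarithm of the fractional chromatic number.

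Call a code a *prefix code* if each word is a binary string followed by $\square^\infty$. For $d=1$ these are the restricted-input codes of Alon and Orlitsky [2]. Their optimal length is at most the *chromatic entropy*, the least entropy of a proper coloring, plus one. The chromatic entropy is at most $H(G)+\log(H(G)+1)+O(1)$. This was proved for perfect graphs in [4], and follows in general from one-shot channel simulation [9], [15].

Cardinal, Fiorini and Joret [3] showed that the chromatic entropy can exceed $H(G)$ by an unbounded amount, and with Jungers and Munro [4] they obtained a gap of order $\log\log M$. Our examples borrow their idea of mixing many scales. Their theorem gives no gap for box codes, however. The example of [4] is a comparability graph. On such a graph a point of $\operatorname{STAB}(G)$ is realized by subintervals of $[0,1]$ [4, Lemma 2], and passing to dyadic subintervals gives $n^\square_G(1)\le H(G)+2$.

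### C. Overview

In Section II we prove, for every graph and every fixed $d$, that
$$H_d(G)\le n^\square_G(d)\le H_d(G)+\log(H_d(G)+1)+O(1).\tag{2}$$
For $d=1$ this is essentially known, as explained above. We also determine $n^\square_G(d)$ up to $O(1)$ for vertex-transitive graphs.

Section III contains the main result: the logarithmic term in (2) is necessary, with coefficient exactly one. More precisely,
$$\max_{G:\,|V|=M}\big(n^\square_G(d)-H_d(G)\big)=\log\log M+O(1).\tag{3}$$
To our knowledge no unbounded gap was known before, even for $d=1$.

In Section IV we obtain a gap of $\log H_d-\log\log H_d-O(1)$ on perfect graphs. In Section V we show, for $d=1$, that box codes can save the whole logarithmic term over prefix codes.

## II. Bounds for General Graphs

We first record some estimates.

**Lemma 1.** *The function $\beta$ is non-increasing, $\beta(n+1)\ge\beta(n)/2$, and $\beta(n)=\Theta((n+1)^r2^{-n})$. Moreover:*

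1. *$\beta(n)=\Omega(2^{(k-n)/2})\,\beta(k)$ for $0\le n\le k$;*
2. *$a/2\le\beta(\kappa(a))\le a$ and $\kappa(a)\ge\log(1/a)$;*
3. *$\kappa(a)=\log\frac1a+r\log\big(1+\log\frac1a\big)+O(1)$.*

*Proof.* For $n\ge d$, $\beta(n)$ is the probability of at most $r$ heads in $n-s$ fair tosses, and $\beta(d)=1/2$. This gives the first sentence, and also $\beta(n)\ge2^{-n}$. Item 1 follows from $(k+1)/(n+1)\le1+k-n$. Item 2 follows from the minimality of $\kappa(a)$ and from $\beta(n)\ge 2^{-n}$. Taking logarithms in item 2 gives $\kappa(a)=\log(1/a)+r\log(\kappa(a)+1)+O(1)$, which implies item 3. ∎

**Lemma 2.** *If $d^\square(c,c')\ge d$, then $A(c)\cap A(c')=\emptyset$.*

*Proof.* Both words have length at least $d$. Suppose $s=1$. A position that is protected in both words, and is the first protected position of one of them, must be their first common protected position. So at most one disagreement is erased. For either value of $s$ we get $d^\square(\hat c,\hat c')\ge d-s=2r+1$. A point in both cells would give $d^\square(\hat c,\hat c')\le2r$. ∎

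**Theorem 1.** *For every graph $G$ and every $d$, $n^\square_G(d)\ge H_d(G)$.*

*Proof.* Take a $d$-code and a uniform $z\in\{0,1\}^\eta$. By Lemma 2, the set $\{v:z\in A(c_v)\}$ is independent, and it contains $v$ with probability $\beta(n_v)$. Thus $(\beta(n_v))_v\in\operatorname{STAB}(G)$. Finally, $\kappa(\beta(n_v))\le n_v$. ∎

For the upper bound we need an infinite code with slowly growing lengths. Protecting a field that announces the length would add an unbounded lower-order term. We therefore store most of that field in the weights of the codeword itself.

We use the standard fact that $\{0,1\}^\ell$ splits into $O(\ell^r)$ codes of minimum distance at least $d$. These are the cosets of a shortened BCH code, or of its even-weight subcode when $d$ is even [17, Ch. 9].

**Construction 1.** Fix an integer $h\ge0$, and let $j_0$ be a large constant depending on $d$. For $j\ge j_0$, put $b=2^{j-1}$, and let $W_j$ be the set of multiples of $d$ within $2d\sqrt b$ of $b/2$. Then $|W_j|^2\ge2^j$, so we can give each $\ell\in[2^j,2^{j+1})$ its own pair $(w,w')\in W_j^2$.

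Consider the strings of length $\ell$ whose first $b$ bits have weight $w$ and whose next $b$ bits have weight $w'$. Let $\mathcal C_\ell$ be the largest intersection of this set with one of the cosets above.

Fix a prefix-free encoding of the integers in which $i$ takes $O(\log(2+|i|))$ bits. Let $p_j$ be the encoding of $j-h$ with every bit repeated $d$ times. List the words $p_j\,x\,\square^\infty$, with $x\in\mathcal C_\ell$ and $j=\lfloor\log\ell\rfloor$, in order of increasing $\ell$. Call them $w_1,w_2,\dots$.

**Lemma 3.** *The words $w_t$ have pairwise distance at least $d$. With $\tau=\log t$,*
$$\|w_t\|\le\tau+r\log(1+\tau)+h+O(1+\tau2^{-h}).$$

*Proof.* Words with different $j$ are separated by their headers $p_j$. Words with the same $j$ and different $\ell$ have a block whose weights differ by at least $d$. Words with the same $\ell$ lie in one coset.

We have $\binom bw=\Omega(2^b/\sqrt b)$ for $w\in W_j$, so $|\mathcal C_\ell|=\Omega(2^\ell/\ell^{r+1})$. If $w_t$ comes from $\mathcal C_\ell$, then either $\ell=2^{j_0}$ or $|\mathcal C_{\ell-1}|<t$. Hence $\ell\le\tau+(r+1)\log\ell+O(1)$. This gives $\ell=O(1+\tau)$, and then
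$$\ell\le\tau+r\log(1+\tau)+j+O(1).$$
Put $i=j-h$. The header adds $O(\log(2+|i|))$ bits, and $i+O(\log(2+|i|))\le O(1+2^i)$ for every integer $i$. It remains to note that $2^i\le\ell2^{-h}$. ∎

**Theorem 2.** *For every fixed $d$, every graph $G$ has a prefix $d$-code of average length at most $H_d(G)+\log(H_d(G)+1)+O(1)$.*

*Proof.* We color by rejection sampling, as in [9]. Let $a$ attain $H_d(G)$. Draw i.i.d. independent sets $I_1,I_2,\dots$ with $\Pr[v\in I_t]=a_v$, and let $T_v$ be the first $t$ with $v\in I_t$. Adjacent vertices receive different values, so $c_v=w_{T_v}$ is a $d$-code.

Since $\mathbb ET_v=1/a_v$, Jensen's inequality and Lemmas 1 and 3 give
$$\mathbb E\|c_v\|\le\kappa(a_v)+h+O(1+\kappa(a_v)2^{-h}).$$
Average over $v$ and take $h=\lceil\log(H_d(G)+1)\rceil$. ∎

The vector with all entries $1/M$ is in $\operatorname{STAB}(G)$, so $H_d(G)=O(\log M)$. Theorem 2 therefore proves the upper bound in (3).

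All the remaining lower bounds are obtained from the next lemma. From now on, probabilities involving $v$ refer to a uniformly random vertex.

**Lemma 4.** *Let $n_v\ge0$ be integers, let $a_v\in(0,1]$, $K\ge1$ and $X\subseteq V$. Suppose that*
$$\Pr[\,v\notin X,\ K\beta(n_v)\ge\lambda a_v\,]=O(1/\lambda)\quad\text{for all }\lambda\ge1,\tag{4}$$
*and that $\Pr[v\in X]\cdot\max_v(\kappa(a_v)+\log K)=O(1)$. Then*
$$\mathbb En_v\ge\mathbb E\kappa(a_v)+\log K-O(1).$$

*Proof.* Put $g=\lfloor\log K\rfloor$ and $y_v=\kappa(a_v)+g-n_v$. Suppose $y_v\ge0$. By Lemma 1, if $n_v\ge\kappa(a_v)$ then $\beta(n_v)\ge2^{y_v-g}a_v/2$, and otherwise $\beta(n_v)=\Omega(2^{(y_v-g)/2})a_v$. In both cases $K\beta(n_v)=\Omega(2^{y_v/2})a_v$.

By (4), $\Pr[v\notin X,\ y_v\ge y]=O(2^{-y/2})$ for all $y\ge0$. On $X$ we use $y_v\le\kappa(a_v)+\log K$. Together these give $\mathbb Ey_v\le O(1)$. ∎

**Corollary 1.** *For fixed $d$ and vertex-transitive $G$, both $H_d(G)$ and $n^\square_G(d)$ equal*
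$$\log\frac M\alpha+r\log\Big(1+\log\frac M\alpha\Big)+O(1).$$

*Proof.* By Lemma 1, the displayed quantity is $\kappa(\alpha/M)+O(1)$. Let $a'$ attain $H_d(G)$ and put $n_v=\kappa(a'_v)$. Then $\mathbb E\beta(n_v)\le\mathbb Ea'_v\le\alpha/M$. Markov's inequality and Lemma 4, with $a_v=\alpha/M$, $K=1$ and $X=\emptyset$, give $H_d(G)\ge\kappa(\alpha/M)-O(1)$.

For the upper bound, define $T_v$ as before, using images of a maximum independent set under random automorphisms. Let $N=\lceil M/\alpha\rceil$, and take a BCH coset with at least $N$ words and length $\kappa(\alpha/M)+O(1)$. Write $T_v-1=iN+j$ with $0\le j<N$. Give $v$ word number $j$ of this coset, followed by $1^{di}0^d\square^\infty$. This is a $d$-code, and $\mathbb Ei\le1$. ∎

So the first bound in (1) is within $O(1)$ of the truth on every vertex-transitive graph without isolated vertices.

## III. A Gap Between $H_d(G)$ and $n^\square_G(d)$

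We build a graph whose vertices are sets of many different sizes, adjacent when disjoint. Each point of the code space will select an independent set, and each large independent set will be labeled by a point common to its members. The key step is to show that one label covers half of almost every relevant cell. This uses the product structure of cells, which the volume argument ignores.

We call two vertices *twins* if they are non-adjacent and have the same neighbors. In an optimal code we may assume that twins have the same word, by copying the shortest word in each class.

**Construction 2.** Let $L$ be a large integer. The one-dimensional $\mathbb F_{2^L}$-subspaces of $\mathbb F_{2^L}^{12}$ give at least $2^{11L}$ subspaces of $\mathbb F_2^{12L}$, each of dimension $L$, any two of which meet only in $0$. Choose $L$ disjoint groups of $2^{10L}$ of them. For $i=1,\dots,L$, select an $i$-dimensional subspace inside each member of the $i$th group, and let $\mathcal U_i$ be the resulting family.

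A *flat* is a coset of a member of some $\mathcal U_i$. The vertices of $G_L$ are the pairs $v=(U,x)$ with $U\in\bigcup_i\mathcal U_i$ and $x\in\mathbb F_2^{12L}$. The flat of $v$ is $F(v)=x+U$, and its *level* is $\dim U$. Two vertices are adjacent if their flats are disjoint.

The graph has $L2^{22L}$ vertices. Every flat has at most $2^L$ points, and distinct flats share at most one point. Put
$$a_v\triangleq|F(v)|\,2^{-12L}.$$
The vertices whose flats contain a given point form an independent set. Choosing the point uniformly shows that $a\in\operatorname{STAB}(G_L)$. Hence
$$H_d(G_L)\le\mathbb E\kappa(a_v)=O(L).\tag{5}$$

Fix an optimal $d$-code for $G_L$ in which vertices with the same flat $F$ have the same word. Denote this word by $c_F$, its length by $n_F$, and its cell by $A_F$. There are no isolated vertices, so $n_F\ge d$. For $z\in\{0,1\}^\eta$, let
$$I(z)\triangleq\{F:\ z\in A_F\}.$$
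By Lemma 2, any two flats in $I(z)$ intersect.

**Lemma 5.** *If $|I(z)|>2^{2L}$, then the flats of $I(z)$ have exactly one common point.*

*Proof.* Fix $F_0\in I(z)$. Every member of $I(z)$ meets $F_0$, so some point $p\in F_0$ lies in more than $2^L$ members. A member avoiding $p$ would meet these in distinct points, but it has at most $2^L$ points. So all members contain $p$. The point is unique because distinct flats share at most one point. ∎

If $|I(z)|>2^{2L}$, we call this common point the *label* of $z$. Otherwise $z$ has no label. A pair $(z,z')$ is *concordant* if both points have labels and the labels are equal, and *discordant* otherwise. Every discordant pair satisfies
$$|I(z)\cap I(z')|\le2^{2L}.\tag{6}$$
Indeed, this is immediate if one of the points has no label, and at most one flat contains two different labels.

Let $\delta_F$ be the probability that two independent uniform points of $A_F$ are discordant.

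**Lemma 6.** *We have $\sum_F(3/8)^{n_F}\,\delta_F\le2\cdot9^r\,2^{2L}$.*

*Proof.* Let $z$ be uniform in $\{0,1\}^\eta$, and obtain $z'$ by flipping each bit of $z$ independently with probability $1/4$. By (6),
$$\sum_F\Pr[\,z,z'\in A_F,\ (z,z')\text{ discordant}\,]\le2^{2L}.\tag{7}$$

Fix $F$, and let $S$ be the set of protected positions of $\hat c_F$. Then $A_F$ is the product of a Hamming ball $B\subseteq\{0,1\}^S$ of radius $r$ with the full cube on the remaining positions. Any $x,x'\in B$ are at distance at most $2r$, so
$$\Pr[z_S=x,\ z'_S=x']\ge9^{-r}(3/8)^{|S|}\ge9^{-r}(3/8)^{n_F}.$$
Let $\varepsilon_F$ be the conditional probability of discordance given $z_S=x$ and $z'_S=x'$, averaged uniformly over $(x,x')\in B^2$. The term of $F$ in (7) is then at least $9^{-r}(3/8)^{n_F}\varepsilon_F$. It remains to show that $\delta_F\le2\varepsilon_F$.

Let $y$ and $y''$ be independent uniform points of $A_F$. Define $y'$ as follows. On $S$, it is a fresh uniform point of $B$. In each other position, it copies $y$ or $y''$ according to an independent fair coin.

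In each of the pairs $(y,y')$ and $(y',y'')$, the restrictions to $S$ are independent and uniform in $B$. Outside $S$, the first point is uniform and the second differs from it in each position independently with probability $1/4$. So each pair is discordant with probability $\varepsilon_F$. If both are concordant, then so is $(y,y'')$. Hence $\delta_F\le2\varepsilon_F$. ∎

**Theorem 3.** *For every fixed $d$ and every sufficiently large $M$, there is a graph $G$ on $M$ vertices with*
$$n^\square_G(d)\ge H_d(G)+\log\log M-O(1).$$

*Proof.* We first treat $G_L$, by applying Lemma 4 with $K=L$.

Let $X$ be the set of vertices whose flat $F$ has $n_F\le13L$ and $\delta_F>1/2$. Since $(8/3)^{13}<2^{18.4}$, Lemma 6 shows that there are $O(2^{20.4L})$ such flats. Each belongs to at most $2^L$ vertices. Thus $\Pr[v\in X]=O(2^{-0.6L})$, and the second hypothesis of Lemma 4 holds.

To verify (4), let $\mu_p$ be the measure of the set of points labeled $p$, so that $\sum_p\mu_p\le1$. Suppose that $v\notin X$ and $L\beta(n_v)\ge\lambda a_v$, with $\lambda\ge1$. Write $F=F(v)$. For large $L$ we have $L\beta(13L)<2^{-12L}\le a_v$, so $n_v\le13L$. Therefore $\delta_F\le1/2$.

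Let $\pi_p$ be the fraction of $A_F$ labeled $p$. Then $\sum_p\pi_p^2=1-\delta_F\ge1/2$, so $\pi_p\ge1/2$ for some $p$. This point $p$ lies in $F$, because $F\in I(z)$ for all $z\in A_F$. Also $\mu_p\ge\beta(n_v)/2$. We have found a point
$$p\in F(v)\quad\text{with}\quad a_v\le2L\mu_p/\lambda.\tag{8}$$

For a fixed $p$, the probability that $v$ has level $i$ and $p\in F(v)$ is $2^{i-12L}/L$, and such a vertex has $a_v=2^{i-12L}$. Summing a geometric series, (8) holds for this $p$ with probability at most $4\mu_p/\lambda$. Summing over $p$ proves (4). Lemma 4 and (5) now give
$$n^\square_{G_L}(d)\ge H_d(G_L)+\log L-O(1).$$

Given a large $M$, take the largest $L$ with $M_0\triangleq L2^{22L}\le\sqrt M$. Then $\log L=\log\log M-O(1)$. Replace every vertex of $G_L$ by $\lfloor M/M_0\rfloor$ twins, and add isolated vertices to reach $M$ vertices. Let $\theta\ge1-M^{-1/2}$ be the fraction of non-isolated vertices. The new graph $G$ has $n^\square_G(d)=\theta\, n^\square_{G_L}(d)$ and $H_d(G)\le\theta H_d(G_L)$. The theorem follows. ∎

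Theorems 2 and 3 together prove (3). For $d=1$ they say that
$$\max_{G:\,|V|=M}\big(\operatorname{cap}(G,1)-MH(G)\big)=M\log\log M+O(M).$$

## IV. Perfect Graphs

For a perfect graph, $\operatorname{STAB}(G)$ is described by nonnegativity and the clique inequalities (see [5]). For $d=1$, the volume argument then says exactly that Kraft's inequality holds on every clique. We show that even here the argument loses an unbounded amount. The construction is modeled on Robson's fragmentation argument for storage allocation [18]: a sparse random subset of small cells is kept, and it blocks large cells from the whole region that the small ones occupied.

**Construction 3.** Let $L$ be large, let $g=\lceil9\log L\rceil$, and let $J$ be the largest power of two not exceeding $L/g$. Build a rooted tree with levels $1,\dots,J$. A node $t$ on level $j$ carries a set $Q_t$ of $2^{2L-jg}$ new vertices. If $j<J$, then $t$ has one child $t_R$ for each $R\subseteq Q_t$ with $|R|=|Q_t|/J$.

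Make each $Q_t$ a clique. Join every vertex of $R$ to all vertices carried by $t_R$ and its descendants. Finally, replace each vertex on level $j$ by $N_j$ twins, with the $N_j$ chosen so that all levels have equally many vertices. Call the resulting graph $P_L$. For $v\in Q_t$ and its twins, put $a_v=a_t\triangleq1/(2|Q_t|)$.

**Lemma 7.** *The graph $P_L$ is perfect, and $L\le H_d(P_L)\le\mathbb E\kappa(a_v)\le3L$.*

*Proof.* Associate with $v\in Q_t$ the subtree formed by $t$, the children $t_R$ with $v\in R$, and their descendants. Before twins are added, two vertices are adjacent exactly when their subtrees meet. That graph is therefore chordal [6], and hence perfect. Substituting independent sets for vertices preserves perfection [16].

Next we assign to each vertex $v$ a subset of $[0,1]$ of measure $a_v$, working down the tree. The neighbors of $Q_t$ on earlier levels occupy measure at most $(J-1)/(2J)$, and $Q_t$ needs measure $1/2$. So adjacent vertices can be given disjoint sets, with twins sharing a set. A uniform point of $[0,1]$ shows that $a\in\operatorname{STAB}(P_L)$. As $a_v\ge2^{-2L-1}$, the upper bounds follow from Lemma 1.

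For the lower bound, the vertex set splits into cliques of size at least $2^L$. On each of them, the entries of any point of $\operatorname{STAB}(P_L)$ sum to at most $1$. Now use $\kappa(a)\ge\log(1/a)$ and convexity. ∎

Fix an optimal $d$-code in which twins have the same word, and write $A_v=A(c_v)$. Call $v$ *typical* if
$$a_v/J\le\beta(n_v)<L^2a_v .$$
For large $L$, a typical vertex has $d\le n_v\le3L$. Let $Z_t$ be the union of the cells of the typical vertices of $Q_t$. This union is disjoint, since $Q_t$ is a clique.

**Lemma 8.** *Let $t$ be a node that is not a leaf. For all but an $L^{-2}$ fraction of its children $t_R$, every node $t'$ in the subtree rooted at $t_R$ satisfies $\mu(Z_t\cap Z_{t'})\le L^{-2}$.*

*Proof.* Let $S$ be the set of positions protected in some typical word of $Q_t$, so that $|S|\le3L2^{2L}$. For a word $c$ with $d\le\|c\|\le3L$, let $\Gamma(c)$ be the set of typical $u\in Q_t$ with $A_u\cap A(c)\ne\emptyset$.

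The set $\Gamma(c)$ depends only on the restriction of $\hat c$ to $S$. So there are at most $(2|S|+1)^{3L}\le2^{12L^2}$ different sets $\Gamma(c)$. A random $R$ misses a given set of size at least $L^4$ with probability at most $(1-1/J)^{L^4}\le e^{-L^3}$. For large $L$, all but an $L^{-2}$ fraction of the sets $R$ therefore meet every $\Gamma(c)$ of size at least $L^4$.

Fix such an $R$, and let $v\in Q_{t'}$ be typical. Since $v$ is adjacent to all of $R$, the set $\Gamma(c_v)$ misses $R$. Hence $|\Gamma(c_v)|<L^4$ and $\mu(A_v\cap Z_t)\le L^6a_t$. On the other hand, $\mu(A_v)\ge2^ga_t/J\ge L^8a_t$. Thus $\mu(A_v\cap Z_t)\le L^{-2}\mu(A_v)$. Summing over the typical $v\in Q_{t'}$ completes the proof. ∎

**Theorem 4.** *For every fixed $d$, there are perfect graphs $G$ with $H_d(G)$ arbitrarily large and*
$$n^\square_G(d)\ge H_d(G)+\log H_d(G)-\log\log H_d(G)-O(1).$$

*Proof.* We apply Lemma 4 to $P_L$, with $K=J$ and $X=\{v:\beta(n_v)\ge L^2a_v\}$. The cells in each $Q_t$ are disjoint, so $\Pr[v\in X]\le2L^{-2}$. This gives the second hypothesis.

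Let $t_1,\dots,t_J$ be a uniformly random path from the root to a leaf. By Lemma 8, $\mathbb E\mu(Z_{t_i}\cap Z_{t_j})\le2L^{-2}$ for $i<j$. Inclusion–exclusion gives
$$\sum_j\mathbb E\mu(Z_{t_j})\le1+\binom J2\,2L^{-2}\le2 .$$
Up to twins, a uniform vertex is a uniform element of $Q_{t_j}$ for a uniform $j$. Therefore
$$\mathbb E\Big[\mathbf 1_{v\text{ typical}}\cdot\frac{J\beta(n_v)}{a_v}\Big]=2\sum_j\mathbb E\mu(Z_{t_j})\le4 .$$
Every vertex counted in (4) is typical, so (4) follows from Markov's inequality. By Lemmas 4 and 7, $n^\square_{P_L}(d)\ge H_d(P_L)+\log J-O(1)$. Finally, $J=\Theta(L/\log L)$ and $H_d(P_L)=\Theta(L)$. ∎

We do not know whether the term $\log\log H_d(G)$ can be removed for perfect graphs.

## V. A Gap Between Box Codes and Prefix Codes

The codes of Theorem 2 use $\square$ only to end a word. This section shows that placing $\square$ inside words can save the entire logarithmic term. Here $d=1$, and $n^{\mathrm{pre}}_G$ denotes the least average length of a prefix $1$-code for $G$.

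**Construction 4.** Let $m=2L$. For each $k$ with $L<k\le2L$, *level $k$* consists of all words in $\{0,1,\square\}^m$ of length $k$. Within a level, every word is repeated equally often, so that the level has between $3^m$ and $2\cdot3^m$ vertices. Two vertices are adjacent if their words have positive distance.

**Theorem 5.** *The graphs of Construction 4 satisfy*
$$n^{\mathrm{pre}}_G\ge n^\square_G(1)+\log\log M-O(1).$$

*Proof.* Let $k_v$ be the level of $v$. The defining words form a $1$-code, so $n^\square_G(1)\le\mathbb Ek_v$.

Consider a prefix code with strings $x_v$. For a binary string $y$, the vertices $v$ for which $x_v$ is a prefix of $y$ are pairwise non-adjacent. Their defining words therefore never disagree, and merge into a single word $\omega(y)\in\{0,1,\square\}^m$. Let $f(y)$ be the number of $\square$ entries of $\omega(y)$. Lengthening $y$ can only replace $\square$ entries of $\omega(y)$ by bits.

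For $i\ge0$, let $Y_i$ be the set of strings $y$ with $f(y)=i$ that have no proper prefix with this property. Each $Y_i$ is prefix-free, so $\sum_{y\in Y_i}2^{-|y|}\le1$. Every $x_v$ has a prefix $y\in Y_{f(x_v)}$. For this prefix, $\omega(y)=\omega(x_v)$ extends the defining word of $v$.

For $y\in Y_i$, the fraction of the words of level $k$ that $\omega(y)$ extends is
$$2^{-k}\binom{m-i}k\Big/\binom mk\le2^{-k}(1-i/m)^k\le2^{-k}e^{-i/2}.$$
If $L2^{-|x_v|}\ge\lambda2^{-k_v}$, then the prefix $y$ above satisfies $2^{-k_v}\le L2^{-|y|}/\lambda$. Each level has probability at most $2/L$. Summing over $k$, then $y$, then $i$, we obtain
$$\Pr\big[L2^{-|x_v|}\ge\lambda2^{-k_v}\big]\le\sum_{i\ge0}\sum_{y\in Y_i}\frac{4\cdot2^{-|y|}e^{-i/2}}{\lambda}=O(1/\lambda).$$
Lemma 4, with $a_v=2^{-k_v}$, $K=L$ and $X=\emptyset$, gives $\mathbb E|x_v|\ge\mathbb Ek_v+\log L-O(1)$. Since $M\le2L\cdot9^L$, the theorem follows. ∎

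By Theorems 1 and 2, no graph has a larger gap, up to the additive constant. So in the chain $H(G)\le n^\square_G(1)\le n^{\mathrm{pre}}_G$, the total increase is at most $\log\log M+O(1)$, and either step alone can account for all of it.
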